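# Does gradient equilibrium error grow with the number of rounds or with the number of distribution shifts?

Claude

*Autonomous unpublished manuscript*

Lee, Haghtalab, Jordan and Tibshirani (2026) proved that gradient equilibrium (GEQ) and regret minimization (RM) reduce to each other with no loss in rate. In the worst case, both have error of order $\sqrt T$ after $T$ rounds. For RM, i.i.d. losses already force this rate. We show that for GEQ with convex losses, it is due entirely to distribution shift.

We give one deterministic algorithm for nonnegative, convex, Lipschitz losses on $\mathbb R^d$. If the distribution of the losses changes at most $S-1$ times, then with high probability its gradients satisfy

$$\Big\|\sum_{t=1}^T g_t\Big\|=\widetilde O\big(d^{3/2}\sqrt S\big),$$

where $\widetilde O$ hides logarithmic factors. The distributions and change times are unknown and may be chosen adaptively. No smoothness, curvature, margin or density condition is needed. In particular, the average gradient on i.i.d. data is $\widetilde O(1/T)$, uniformly over all distributions.

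The algorithm also limits its average excess loss to $O(\varepsilon)$, at the price of a factor of at most $1/\varepsilon$ in the error (Theorem 7). In every fixed dimension $d\ge2$, the dependence on $S$ and $\varepsilon$ is optimal up to logarithms, until the error reaches $\sqrt T$ (Theorem 8). The optimal dependence on $d$ remains open. The proof is a reduction that compresses a whole stretch of stationary data into logarithmically many rounds of an adversarial game.

## 1 Preliminaries

Norms are Euclidean and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. We write $[T]=\{1,\dots,T\}$, $a_+=\max\{a,0\}$, and $\oplus$ for concatenation.

### 1.1 Gradient equilibrium with convex losses

Fix a horizon $T\ge2$ and constants $L,B>0$, all known to the learner.

- $\mathcal L$ is the set of convex, $L$-Lipschitz functions $\ell:\mathbb R^d\to[0,\infty)$ with $\ell(0)\le B$.
- The GEQ error on an interval of rounds $I\subseteq[T]$ is $\Phi_G(I)=\|\sum_{t\in I}g_t\|$.

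The vectors $g_t$ arise as follows. In round $t$,

1. the learner plays $\theta_t\in\mathbb R^d$;
2. the adversary, knowing the history, picks a distribution $P_t$ on $\mathcal L$, and $\ell_t$ is drawn from $P_t$;
3. the learner sees only a subgradient $g_t\in\partial\ell_t(\theta_t)$, chosen by the adversary.

Point masses $P_t$ give the usual adversarial problem. The class $\mathcal L$ covers the restorative convex losses, meaning those with $\langle g(\theta),\theta\rangle\ge0$ whenever $\|\theta\|\ge h$. Such a loss has a minimizer of norm at most $h$, so $\ell-\min\ell\in\mathcal L$ when $B\ge Lh$. The class also covers the following problems, whose losses need not be restorative.

- *Quantile regression.* For bounded features $w_t$, bounded scores $s_t$ and the pinball loss at level $\alpha$, we have $g_t=(1\{s_t\le\langle\theta_t,w_t\rangle\}-\alpha)w_t$. Then $\Phi_G$ is the multigroup coverage error.
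- *Logistic regression with bounded features, and Elo ratings.* Here $\Phi_G$ is the cumulative bias of the predicted probabilities along the features.
- *Posted prices.* A trader with a bounded valuation $V_t$, where $V_t(0)=0$, picks a trade from a compact set $Q_t\ni0$ inside $L\mathbb B$. With $\ell_t(\theta)=\max_{q\in Q_t}\{V_t(q)-\langle\theta,q\rangle\}$, the error $\Phi_G$ is the size of the dealer's net inventory.

Replacing $\ell(\theta)$ by $\ell(B\theta/L)/B$, we assume $L=B=1$ except in the statement of Theorem 7. Convexity then gives an observable upper bound on the loss:

$$m_t:=1+\langle g_t,\theta_t\rangle\ \ge\ \ell_t(\theta_t)\ \ge\ 0. \tag{1}$$

### 1.2 Distribution shift

Call an interval $I\subseteq[T]$ *stable* if

$$P_s(A)\le 2P_t(A)+1/|I|\qquad\text{for all } s,t\in I\text{ and all measurable }A\subseteq\mathcal L. \tag{2}$$

By integrating over level sets, (2) extends to expectations of $[0,1]$-valued functions. Single rounds are stable, and so are subintervals of stable intervals. Let $S(I)$ be the smallest number of stable intervals that partition $I$. This is a random variable when the adversary is adaptive.

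We always have $S(I)\le|I|$, and $S(I)\le S$ if $P_t$ changes at most $S-1$ times within $I$. Gradual drift is covered as well. If $V=\sum_{t<T}d_{\mathrm{TV}}(P_t,P_{t+1})$, then

$$S([T])\le1+\sqrt{2VT}. \tag{3}$$

To see this, split $[T]$ greedily into maximal stable intervals. Each piece $I$ except the last has $\sum_{t\in I}d_{\mathrm{TV}}(P_t,P_{t+1})>1/(|I|+1)\ge1/(2|I|)$, and Cauchy–Schwarz gives (3).

### 1.3 Known rates

Angelopoulos et al. (2025) introduced GEQ. They showed that online gradient descent (OGD) with a constant step size has error $O(\sqrt T)$ under restorativity, and error $O(1)$ in dimension one or under an additional curvature condition. Lee et al. (2026) obtained optimistic and strongly adaptive bounds through their reductions.

For stochastic data, Ge and Tibshirani (2026) bound the expected error of OGD by $O(1)$ under a population curvature condition, and by $O(\sqrt T)$ under weak population restorativity. They allow unbounded gradients, which we do not, but their constant diverges as the curvature vanishes. To our knowledge, no bound better than $\sqrt T$ was known uniformly over i.i.d. losses from $\mathcal L$, even for $d=2$. In dimension one, Gui et al. (2026) study a related cost of enforcing long-run coverage.

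The closest polylogarithmic bounds come from online vector balancing (Bansal et al., 2020, 2021; Alweiss et al., 2021). There the learner sees a vector $a_t$ and then picks $a_t$ or $-a_t$. This corresponds to the losses $|\langle a_t,\theta\rangle|$ revealed in advance, and the best bounds for that problem depend on $d$ more mildly than ours. In GEQ the learner moves first and sees only one of the possible gradients. Moreover, the set of possible gradients need not be symmetric: for a hinge loss it is a segment $[0,a_t]$.

We will use two standard facts.

**Proposition 1** (see Cesa-Bianchi and Lugosi, 2006). *Let $d=1$ and $\ell_t(\theta)=|\theta-\sigma_t|$, where the $\sigma_t$ are independent uniform signs. Every algorithm has expected regret at least $\mathbb E|\sum_{t\le T}\sigma_t|\ge\sqrt{T/2}$ against the best fixed decision in $[-1,1]$.*

**Proposition 2.** *Let $X_s\in[0,1]$ be adapted random variables with conditional means $\mu_s$, and let $\lambda>0$. Each of the following inequalities holds for all $n$ simultaneously with probability at least $1-e^{-\lambda}$:*

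$$\sum_{s\le n}X_s\le2\sum_{s\le n}\mu_s+\lambda,\qquad\qquad \sum_{s\le n}\mu_s\le2\sum_{s\le n}X_s+2\lambda .$$

Proposition 2 follows from Ville's inequality, since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

## 2 Reductions

An RM algorithm leaves a random imbalance on each block of rounds. We will cancel most of it by a combination of the block's own gradients with small nonnegative weights, and ask the RM algorithm to reproduce this combination during the next block.

The request has a cost. By convexity, an old gradient gives a lower bound on an old loss. If the distribution has not shifted, old losses are comparable to current ones, and the cost is a small fraction of the loss that the learner incurs anyway. The learner can compute this cost, so an overrun proves that a shift has occurred.

Sections 2.1 and 2.2 prepare two subroutines. Section 2.3 contains the main construction, which runs for one *epoch*, and Section 2.4 combines the epochs. Given $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$, set

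$$\Lambda=\log(3T/\delta),\qquad J=\lfloor\log_2T\rfloor+1,\qquad \lambda=(d+2)\Lambda,\qquad D=\lceil2\lambda\rceil,$$

$$\gamma=\frac{\varepsilon}{2112J^2},\qquad\Gamma=4J\gamma,\qquad M=(4D+1)(d+1)\log(1+2T^3),$$

$$R=4\Big(3+\frac{J\lambda}{\gamma}+2J\Gamma M\Big)=O\Big(\Big(\frac d\varepsilon+\varepsilon d^2\Big)\Lambda^4\Big). \tag{4}$$

Note that $J\Gamma=\varepsilon/528$ and $\lambda>4$. A *dyadic interval* of level $j\in\{0,\dots,J-1\}$ is a set $\{k2^j+1,\dots,(k+1)2^j\}$ with integer $k\ge0$.

### 2.1 Regret minimization with a known offset

The first subroutine runs for at most $T$ rounds. In round $t$ it is given an affine function $\rho_t$, outputs $v_t\in\mathbb B$, and receives a vector $g_t\in\mathbb B$. Define the affine functions

$$y_t(u)=\langle g_t,u-v_t\rangle,\qquad \tilde y_t(u)=y_t(u)-\rho_t(u)+\rho_t(v_t). \tag{5}$$

Thus $-\sum_t\tilde y_t(u)$ is the regret against $u$ for the losses $\langle g_t,\cdot\rangle-\rho_t$. We need a second-order regret bound on every dyadic interval, with no contribution from $\rho_t$.

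Algorithm 1 obtains one from familiar parts. These are interval experts (Hazan and Seshadhri, 2009; Daniely et al., 2015), a quadratic surrogate (Hazan et al., 2007; van Erven and Koolen, 2016), and optimism (Rakhlin and Sridharan, 2013).

**Algorithm 1** RM with a known offset

Each dyadic interval $I$ has an expert, which is active in the rounds $t\in I$. It starts with weight $\omega^I=1$ and objective $\Psi^I(u)=\|u\|^2$. In round $t$, with $I$ ranging over the active experts:

1. Set $w^I_t=\arg\min_{u\in\mathbb B}(\Psi^I-\gamma\rho_t)(u)$ and $\tilde\omega^I=\omega^I\exp(\gamma\rho_t(w_t^I))$.
2. Output $v_t=\sum_I\tilde\omega^Iw^I_t/\sum_I\tilde\omega^I$.
3. Receive $g_t$ and set $q_t=\gamma y_t+\gamma^2y_t^2$.
4. Update $\Psi^I\leftarrow\Psi^I+q_t-\gamma\rho_t$ and $\omega^I\leftarrow\tilde\omega^I\exp(-\gamma\rho_t(v_t)-q_t(w^I_t))$.

**Lemma 1.** *For every completed dyadic interval $I$ and every $u\in\mathbb B$,*

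$$\sum_{t\in I}\tilde y_t(u)+2\gamma\sum_{t\in I}|y_t(u)|\ge-\lambda/\gamma .$$

*Proof.* We have $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, and $\sum_I\tilde\omega^Iy_t(w^I_t)=0$ by the choice of $v_t$. Hence the updated weights of the active experts sum to at most

$$e^{-\gamma\rho_t(v_t)}\sum_I\tilde\omega^I\le\sum_I\tilde\omega^Ie^{-\gamma\rho_t(w^I_t)}=\sum_I\omega^I,$$

where the inequality is Jensen's. At most $2T+J\le3T$ experts are ever started, so no weight $\omega^I$ exceeds $3T$. Fix $I$ and write $w_t=w_t^I$. Taking the logarithm of the final weight gives

$$\sum_{t\in I}\big[(q_t-\gamma\rho_t)(w_t)+\gamma\rho_t(v_t)\big]\ge-\log(3T). \tag{6}$$

Let $\Psi_t$ be the expert's objective after round $t$. It is quadratic with Hessian $2A_t$, where $A_t=\mathrm{Id}+\gamma^2\sum_{s\in I,s\le t}g_sg_s^\top$. Since $w_t$ minimizes $\Psi_t-q_t$ over $\mathbb B$, every $u\in\mathbb B$ satisfies

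$$\Psi_t(u)\ge\Psi_t(w_t)+\langle\nabla q_t(w_t),u-w_t\rangle+(u-w_t)^\top A_t(u-w_t)\ge\Psi_t(w_t)-\gamma^2g_t^\top A_t^{-1}g_t .$$

The second step uses $\nabla q_t=\gamma(1+2\gamma y_t)g_t$ and $|1+2\gamma y_t(w_t)|\le2$. Also,

$$\Psi_t(w_t)\ge\min_{\mathbb B}\Psi_{t-1}+(q_t-\gamma\rho_t)(w_t),\qquad \gamma^2g_t^\top A_t^{-1}g_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}} .$$

Summing over $t\in I$, we obtain

$$\|u\|^2+\sum_{t\in I}(q_t-\gamma\rho_t)(u)\ge\sum_{t\in I}(q_t-\gamma\rho_t)(w_t)-d\log(1+T).$$

Together with (6), this yields

$$\gamma\sum_{t\in I}\tilde y_t(u)+\gamma^2\sum_{t\in I}y_t(u)^2\ge-1-d\log(1+T)-\log(3T)\ge-\lambda.$$

Finally, $y_t(u)^2\le2|y_t(u)|$. □

### 2.2 Removing outliers

A gradient produced by a rare event cannot be reproduced on request. We set such gradients aside by iterative outlier removal, a procedure analyzed by Dunagan and Vempala (2004).

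The input is a family of vectors $e_s\in\mathbb R^{d+1}$, $s\in I$, with $\|e_s\|^2\le2$ and $|I|\le T$. For $U\subseteq I$, let $V_U=T^{-2}\mathrm{Id}+\sum_{s\in U}e_se_s^\top$. Start from $U=I$. While some $s\in U$ has $e_s^\top V_U^{-1}e_s>1/(4D+1)$, delete the first such $s$. Denote the final set by $\mathrm{Trim}((e_s)_{s\in I})$.

**Lemma 2.** *The set $U=\mathrm{Trim}((e_s)_{s\in I})$ satisfies $|I\setminus U|\le M$. Moreover, for every $p\in\mathbb R^{d+1}$ and every $Q\subseteq I$ with $|Q|\le D$,*

$$\sum_{s\in U}\langle e_s,p\rangle\le\max\Big\{\frac{|I|\,\|p\|}T,\ \ 2\sum_{s\in I\setminus Q}\langle e_s,p\rangle_+\Big\}.$$

*Proof.* Deleting $s$ multiplies $\det V_U$ by $1-e_s^\top V_U^{-1}e_s\le\exp(-1/(4D+1))$. Since $\det V_I/\det V_\emptyset\le(1+2T^3)^{d+1}$, there are at most $M$ deletions.

For the second claim, write $\zeta_s=\langle e_s,p\rangle$. We may assume that $\sum_{s\in U}\zeta_s>|I|\|p\|/T$. Then $\zeta^*=\max_{s\in U}|\zeta_s|$ exceeds $\|p\|/T$. Let $N=\sum_{s\in U}(\zeta_s)_+$. As $\sum_{s\in U}\zeta_s>0$, we have $\sum_{s\in U}|\zeta_s|\le2N$. By the stopping rule and Cauchy–Schwarz,

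$$(4D+1)(\zeta^*)^2\le p^\top V_Up\le(\zeta^*)^2+2N\zeta^* .$$

Thus $D\zeta^*\le N/2$, and so $\sum_{s\in U\setminus Q}(\zeta_s)_+\ge N/2\ge\frac12\sum_{s\in U}\zeta_s$. □

### 2.3 Reducing an epoch to a single round

An epoch plays in the ball with a given center $x$ and radius $r>0$. In this subsection, rounds are numbered from the start of the epoch. For a dyadic interval $I$, let $I^+$ be the $|I|$ rounds that follow it.

When $I$ ends, Algorithm 2 computes an affine *correction* $a_I$, which it spreads evenly over $I^+$. It also tracks the *cost* $c_t$ of the corrections, a *budget* $b_t$, and a *surplus* $z_t$.

**Algorithm 2** One epoch

**Require:** center $x$, radius $r$, and a fresh copy of Algorithm 1. Initialize $b_0=c_0=z_0=0$.

For $t=1,2,\dots$, as long as rounds remain:

1. Set $\rho_t=\sum_{I:\,t\in I^+}a_I/|I|$, obtain $v_t$ from Algorithm 1, and set $c_t=c_{t-1}+\rho_t(v_t)$.
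2. If $c_t>(b_{t-1}+R)/2$, end the epoch with an **alarm**, without playing round $t$.
3. Play $\theta_t=x+rv_t$, observe $g_t$, and pass it to Algorithm 1.
4. Set $b_t=b_{t-1}+\varepsilon m_t/r$, $\ z_t=b_t-\sum_{s\le t}\langle g_s,v_s\rangle$, and $\beta_t=0$.
5. If $z_t\ge2R$, end the epoch with a **success**.
6. For each dyadic interval $I$ ending at $t$, in increasing order of its level $j$:
   - (a) Choose $\tau\in\prod_{s\in I}[\beta_s,\,4(j+1)\gamma]$ to maximize $\min_{u\in\mathbb B}\sum_{s\in I}(\tilde y_s+\tau_sy_s)(u)$.
   - (b) Set $U=\mathrm{Trim}((e_s)_{s\in I})$, where $e_s=\frac{\tau_s-\beta_s}{\Gamma}\big((-\langle g_s,v_s\rangle)\oplus g_s\big)$.
   - (c) Set $a_I=\sum_{s\in U}(\tau_s-\beta_s)y_s$, and update $\beta_s\leftarrow\tau_s$ for $s\in U$.

The number $\beta_s$ is the total weight that $y_s$ has received in corrections so far. It is at most $4j\gamma$ when level $j$ is reached, so Step 6(a) is feasible and $0\le\tau_s-\beta_s\le\Gamma$. The budget is nondecreasing by (1). Since $\rho_1=0$, every epoch plays at least one round.

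The next lemma bounds the total gradient of an epoch, however long the epoch lasts. It holds for every sequence of losses.

**Lemma 3.** *Let $G_t=\sum_{s\le t}g_s$. In every round $t$ that the epoch plays, $\|G_t\|\le z_t+R$. Consequently, $z_t\ge-R$ and $\|G_t\|\le4R$.*

*Proof.* Put $Z_t(u)=b_t+\sum_{s\le t}y_s(u)=z_t+\langle G_t,u\rangle$. The first claim says that $Z_t\ge-R$ on $\mathbb B$, and we prove it by induction from $Z_0=0$.

No success occurred before round $t$. So for $t'<t$ we have $z_{t'}<2R$, and the induction hypothesis gives $\|G_{t'}\|\le3R$ and $-R\le Z_{t'}\le5R$ on $\mathbb B$. This already shows $\|G_t\|\le3R+1\le4R$. It also shows that every dyadic interval $I$ ending before $t$ satisfies

$$\sum_{s\in I}y_s(u)\ge-6R-b_t\qquad\text{for all }u\in\mathbb B. \tag{7}$$

We first bound what remains on such an interval after its corrections. Define

$$\xi_I=\sum_{s\in I}\tilde y_s+\sum_{\text{dyadic }I'\subseteq I}a_{I'} .$$

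This equals $\sum_{s\in I}(\tilde y_s+\beta_sy_s)$, with $\beta$ taken just after $I$ is processed. Let $j$ be the level of $I$. For a fixed $u$, a feasible choice in Step 6(a) is $\tau_s=4(j+1)\gamma$ if $y_s(u)\ge0$, and $\tau_s=4j\gamma$ otherwise. It gives

$$\sum_{s\in I}\tau_sy_s(u)=2\gamma\sum_{s\in I}|y_s(u)|+(4j+2)\gamma\sum_{s\in I}y_s(u).$$

The objective in Step 6(a) is affine in each of $\tau$ and $u$. By the minimax theorem, Lemma 1 and (7), its optimal value is therefore at least $-\lambda/\gamma-\Gamma(6R+b_t)$. Trimming drops at most $M$ terms, each of absolute value at most $2\Gamma$ on $\mathbb B$. Hence

$$\xi_I\ge-\lambda/\gamma-2\Gamma M-\Gamma(6R+b_t)\qquad\text{on }\mathbb B. \tag{8}$$

Next we express $Z_t$ through the functions $\xi_I$. Let $\pi_I=\min\{1,(t-\max I)_+/|I|\}$ be the fraction of $I^+$ that has elapsed, so that $\sum_{s\le t}\rho_s=\sum_I\pi_Ia_I$. If $I$ has halves $I_0$ and $I_1$, then $a_I=\xi_I-\xi_{I_0}-\xi_{I_1}$. For a single round, $a_{\{s\}}=\xi_{\{s\}}-\tilde y_s$ and $\pi_{\{s\}}=1\{s<t\}$. Let $\hat I$ denote the parent of $I$. Parents of level $J$ have $\pi_{\hat I}=0$, because $2^J>T$. By (5),

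$$\sum_{s\le t}y_s+c_t=\sum_{s\le t}\tilde y_s+\sum_I\pi_Ia_I=\tilde y_t+\sum_{I:\,\max I<t}(\pi_I-\pi_{\hat I})\,\xi_I . \tag{9}$$

The coefficients $\pi_I-\pi_{\hat I}$ are nonnegative, since a parent is longer than its child and ends no earlier. The $\pi_I$ of level $j$ sum to $(t/2^j-1)_+$. The coefficients of level $j$ therefore sum to

$$(t/2^j-1)_+-2(t/2^{j+1}-1)_+\le1,$$

and all the coefficients together sum to at most $J$.

On $\mathbb B$ we have $|\rho_t|\le2J\Gamma$, and so $\tilde y_t\ge-3$. Round $t$ was played, so $c_t\le(b_t+R)/2$. Now (8), (9) and (4) give

$$Z_t\ \ge\ b_t-\frac{b_t+R}2-\frac R4-J\Gamma(6R+b_t)\ \ge\ -R\qquad\text{on }\mathbb B,$$

where the last step uses $J\Gamma\le1/24$. □

We now show that an alarm certifies a shift. This is the only probabilistic step of the upper bound.

**Lemma 4.** *Condition on everything determined before the first loss of the epoch is drawn. With probability at least $1-\delta/T$, if the epoch ends with an alarm, then the rounds it played do not form a stable interval.*

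*Proof.* For each remaining round $s$, whether or not the epoch is still running, define

$$\varphi_s(u)=\min\{2,\ \ell_s(x+ru)/r\},\qquad F(u)=\frac1T+\int\min\{2,\ \ell(x+ru)/r\}\,dP_1(\ell).$$

These functions are $1$-Lipschitz, and $F$ is fixed by the conditioning. In a round that the epoch plays, convexity gives $y_s(u)\le(\ell_s(x+ru)-\ell_s(\theta_s))/r$. Since $\ell_s\ge0$ and $y_s\le2$ on $\mathbb B$, and by (1),

$$y_s(u)_+\le\varphi_s(u)\quad\text{for }u\in\mathbb B,\qquad\qquad\varphi_s(v_s)\le m_s/r. \tag{10}$$

Fix a $1/T$-net of $\mathbb B$ with at most $(3T)^d$ points. We apply Proposition 2 in two ways.

- For each net point $u$ and each dyadic interval $I$ of remaining rounds, apply the first inequality on $I$ to $X_s=\min\{1,\varphi_s(u)/\kappa\}$, where $\kappa=16|I|F(u)/D$.
- Apply the second inequality to $X'_s=\varphi_s(v_s)/2$, set to zero after the epoch ends. Write $\mu'_s$ for its conditional mean.

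All of these inequalities hold with probability at least $1-(3T)^{d+1}e^{-\lambda}\ge1-\delta/T$. Assume that they do, and that the epoch has played rounds $1,\dots,n$, which form a stable interval. We show that there is no alarm at $t=n+1$.

Take a dyadic interval $I\subseteq[n]$, a point $v\in\mathbb B$, and a net point $u$ within $1/T$ of $v$. By (2), the conditional mean of $X_s$ is at most $2F(u)/\kappa+1/n$ for $s\in I$. Hence

$$\sum_{s\in I}X_s\le2(D/8+1)+\lambda<D .$$

So $Q=\{s\in I:\varphi_s(u)\ge\kappa\}$ has at most $D$ elements, and $\sum_{s\in I\setminus Q}\varphi_s(u)\le\kappa D=16|I|F(u)$. Using (10) and $F(u)\le F(v)+1/T\le2F(v)$, we get

$$\sum_{s\in I\setminus Q}y_s(v)_+\le16|I|F(u)+|I|/T\le33|I|F(v).$$

For $p=1\oplus v$, the number $\langle e_s,p\rangle$ equals $y_s(v)$ times a factor in $[0,1]$, and $a_I(v)=\Gamma\sum_{s\in U}\langle e_s,p\rangle$. Lemma 2 therefore gives $a_I(v)\le66\Gamma|I|F(v)$. Each $\rho_t$ contains at most one correction per level, so

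$$\rho_t(v)\le66J\Gamma F(v)=\frac\varepsilon8F(v)\qquad\text{for all }t\le n+1\text{ and }v\in\mathbb B. \tag{11}$$

It remains to compare $F$ with the budget. For $s\le n$, the point $v_s$ is determined before $\ell_s$ is drawn, so (2) gives $F(v_s)\le1/T+4\mu'_s+2/n$. Also $F(v_{n+1})\le1/T+2$ and $n+1\le T$. By the inequality for $X'_s$ and by (10),

$$\sum_{s\le n+1}F(v_s)\le5+8\lambda+4\sum_{s\le n}\varphi_s(v_s)\le5+8\lambda+\frac{4b_n}\varepsilon .$$

With (11), this gives $c_{n+1}\le b_n/2+\varepsilon(5+8\lambda)/8\le(b_n+R)/2$. □

### 2.4 Reducing GEQ to a game between epochs

By Lemma 3, an epoch acts like one round with a gradient of norm at most $4R$. We choose the centers for this shorter game by coin betting, following Orabona and Pál (2016), and start a new bettor at every epoch. The radius doubles after each success, which will keep the number of successes small. Restarting after a failed check is in the spirit of the guess-and-check reduction of Lee et al. (2026).

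From now on, rounds are numbered globally. We write $G^k$ and $z^k$ for the final total gradient and surplus of epoch $k$.

**Algorithm 3** GEQ under distribution shift

Initialize $r_1=1/(2RT)$. For $k=1,2,\dots$, as long as rounds remain:

1. Start bettor $k$ with wealth $W^k_{k-1}=1/T$.
2. For $i\le k$, set $\displaystyle x^i_k=-\frac{W^i_{k-1}}{32R^2(k-i+1)}\sum_{l=i}^{k-1}G^l$.
3. Run Algorithm 2 with center $x_k=\sum_{i\le k}x^i_k$ and radius $r_k$.
4. For $i\le k$, set $W^i_k=W^i_{k-1}-\langle G^k,x^i_k\rangle$.
5. Set $r_{k+1}=2r_k$ after a success, and $r_{k+1}=r_1$ after an alarm.

To analyze the algorithm at a round $t$, we *truncate* at $t$. That is, we treat the epoch containing $t$ as the last one and as ending there. Lemma 3 applies to the truncated epoch too.

**Lemma 5.** *For $i\le k$ and $n=k-i+1$,*

$$W^i_k\ge\frac1T\exp\bigg(\frac{\|\sum_{l=i}^kG^l\|^2}{64R^2n}-\frac{1+\log n}4\bigg).$$

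*Proof.* Let $s_n=\sum_{l=i}^{i+n-1}G^l/(4R)$, with $s_0=0$. By Lemma 3, $\|s_n-s_{n-1}\|\le1$. The bettor's $n$th epoch multiplies its wealth by $1+\zeta$, where $\zeta=\langle s_n-s_{n-1},s_{n-1}\rangle/(2n)$. Since $|\zeta|\le1/2$,

$$\log(1+\zeta)\ge\zeta-\zeta^2\ge\frac{\|s_n\|^2-\|s_{n-1}\|^2-1}{4n}-\frac{\|s_{n-1}\|^2}{4n^2}\ge\frac{\|s_n\|^2}{4n}-\frac{\|s_{n-1}\|^2}{4(n-1)}-\frac1{4n}.$$

For $n=1$, the middle term on the right is read as zero. Summing over $n$ proves the claim. □

Cut the sequence of epochs after each alarm, and call the resulting pieces *runs*.

**Lemma 6.** *Truncate at any round $t$. Then every bettor has wealth at most $T+2$, every run has at most $1+\log_2(2T(T+2))$ epochs, and*

$$\sum_{s\le t}\langle g_s,\theta_s\rangle\le2\varepsilon t+4 .$$

*Proof.* Suppose there are $K\le T$ epochs. By the definition of the surplus,

$$\sum_{s\le t}\big(\langle g_s,\theta_s\rangle-\varepsilon m_s\big)=\sum_{k\le K}\big(\langle G^k,x_k\rangle-r_kz^k\big)=\frac KT-\sum_{i\le K}W^i_K-\sum_{k\le K}r_kz^k .$$

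In a run of $n+1$ epochs, the first $n$ are successes and have $z^k\ge2R$. The last has $z^k\ge-R$ by Lemma 3. The run therefore contributes at least

$$r_1\big(2R(2^n-1)-R\,2^n\big)=\frac{2^n-2}{2T}$$

to $\sum_kr_kz^k$. There are at most $T$ runs, so

$$\sum_{s\le t}\big(\langle g_s,\theta_s\rangle-\varepsilon m_s\big)+\sum_{i\le K}W^i_K+\sum_{\text{runs}}\frac{2^n}{2T}\le2. \tag{12}$$

Each term of the first sum equals $(1-\varepsilon)m_s-1\ge-1$, and the wealths are positive by Lemma 5. Hence each term of the other two sums is at most $T+2$, which proves the first two claims. Dropping those two sums from (12) gives $(1-\varepsilon)\sum_{s\le t}\langle g_s,\theta_s\rangle\le\varepsilon t+2$, which proves the third. □

### 2.5 GEQ error grows with the number of shifts

The upper and lower bounds now follow. Algorithm 3 is deterministic, and it uses polynomially many matrix operations and second-order cone programs of polynomial size.

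**Theorem 7.** *There is a universal constant $C$ with the following property. Fix $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$, and run Algorithm 3 with $\min\{\varepsilon,d^{-1/2}\}$ in place of $\varepsilon$.*

*(a) Against any adversary, with probability at least $1-\delta$, every interval $I\subseteq[T]$ satisfies*

$$\Phi_G(I)\le CL\Big(\frac d\varepsilon+d^{3/2}\Big)\log^5\Big(\frac{3T}\delta\Big)\sqrt{S(I)} .$$

*(b) For every sequence of losses in $\mathcal L$, every $t\le T$, and every $u\in\mathbb R^d$,*

$$\sum_{s\le t}\big(\ell_s(\theta_s)-\ell_s(u)\big)\le B(2\varepsilon t+4)+\|u\|\,\Phi_G([t]).$$

*Proof.* Normalize to $L=B=1$. There are at most $T$ epochs. By Lemma 4, with probability at least $1-\delta$, no epoch that ends with an alarm is stable. Assume this event, fix $I$, and truncate at $\max I$. Let $k_0,\dots,K$ be the epochs that meet $I$.

Partition $I$ into $S(I)$ stable pieces. An epoch that lies inside $I$ and ends with an alarm cannot lie inside one piece, so it straddles a boundary between pieces. There are at most $S(I)-1$ such epochs. Hence $I$ meets at most $S(I)+1$ runs, and Lemma 6 gives $K-k_0=O(\Lambda S(I))$.

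By Lemma 3, the rounds of epoch $k_0$ that lie in $I$ contribute at most $8R$ to $\Phi_G(I)$. If $K>k_0$, apply Lemmas 5 and 6 to bettor $k_0+1$:

$$\Big\|\sum_{k=k_0+1}^KG^k\Big\|^2\le64R^2(K-k_0)\Big(\log(T(T+2))+\frac{1+\log T}4\Big)=O\big(R^2\Lambda^2S(I)\big).$$

With the chosen parameter, (4) gives $R=O((d/\varepsilon+d^{3/2})\Lambda^4)$. This proves (a). Part (b) follows from Lemma 6 and $\ell_s(\theta_s)-\ell_s(u)\le\langle g_s,\theta_s\rangle-\langle g_s,u\rangle$. □

For fixed $d$ and $\varepsilon$, the error is thus polylogarithmic on every stable interval, whatever happened before it. By (3), it is $\widetilde O((1+VT)^{1/4})$ under drift of total variation $V$. On i.i.d. data, the choice $\varepsilon=1/(2+\log T)$ gives an average gradient of $\widetilde O(1/T)$ together with vanishing average regret against every fixed $u$. Taking $u=0$ in (b) bounds the harm done to an uncorrected model on every sequence, stable or not.

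The lower bound uses the orthogonal moves of Spencer's (1977) balancing game, with a stretch of i.i.d. rounds in place of each move.

**Theorem 8.** *There is a universal constant $c>0$ with the following property. Let $d\ge2$ and $1\le S\le T$, and consider adversaries that change $P_t$ at most $S-1$ times. Fix any algorithm, possibly randomized.*

*(a) Some such adversary forces $\mathbb E\max_{t\le T}\Phi_G([t])^2\ge c\min\{dS,T\}$.*

*(b) Let $\varepsilon\in(0,1/2]$, and suppose that $\mathbb E\sum_{t\le T}(\ell_t(\theta_t)-\ell_t(0))\le\varepsilon T$ against all such adversaries. Then one of them forces*

$$\mathbb E\max_{t\le T}\Phi_G([t])^2\ge c\min\Big\{\frac{dS}{\varepsilon^2\log^2(2/\varepsilon)},\ T\Big\}.$$

*Proof.* Let $k=d-1$. The adversary plays in segments. At the start of a segment, it picks orthonormal vectors $a_1,\dots,a_k$ orthogonal to the sum of all earlier gradients. Within the segment, it draws i.i.d. losses $\ell_t(\theta)=|\langle a_i,\theta\rangle-\zeta|$. Here $i$ is uniform on $[k]$, and $\zeta$ is independent of $i$ with a continuous distribution on $[-1,1]$. After $S$ segments, the adversary keeps its last distribution.

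Almost surely $g_t=\pm a_i$. The running sum in a segment is therefore $\sum_iX_ia_i$ with $X\in\mathbb Z^k$. By orthogonality, the values $\|X\|^2$ of the segments add up to the squared error.

(a) Use segments of length $k$, and consider round $\min\{kS,T\}$. After $n\le k$ rounds of a segment, the expected number of indices drawn exactly once is $n(1-1/k)^{n-1}\ge n/e$. Each such index has $X_i^2=1$. So the expected squared error is at least $\min\{kS,T\}/e$.

(b) Let $\kappa=\log(2/\varepsilon)$ and $\eta=3\varepsilon\kappa$, and set

$$H=\Big\lfloor\min\Big\{\frac1{16\eta},\ \sqrt{\frac T{24kS}}\Big\}\Big\rfloor .$$

If $H=0$, the claim follows from (a) after decreasing $c$. So assume $H\ge1$.

Give $\zeta$ the distribution function $(1+\sinh(\kappa z)/\sinh\kappa)/2$ on $[-1,1]$, and let $f(z)=\mathbb E|z-\zeta|$. For $|z|\le1$,

$$f'(z)=\frac{\sinh(\kappa z)}{\sinh\kappa},\qquad f(z)-f(0)=\frac{\cosh(\kappa z)-1}{\kappa\sinh\kappa}.$$

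Since $1/\sinh\kappa\le2\varepsilon$, we get $|f'(z)|\le\kappa(f(z)-f(0))+2\varepsilon$. This persists for $|z|>1$, where $|f'|=1$ and $f$ is larger. Let $\nu_t=k^{-1}\sum_i|f'(\langle a_i,\theta_t\rangle)|$. The assumption on the excess loss then implies

$$\mathbb E\sum_{t\le T}\nu_t\le(\kappa+2)\varepsilon T\le\eta T. \tag{13}$$

Let $\psi(x)=x^2$ for $|x|\le H$, and $\psi(x)=2H|x|-H^2$ otherwise. This function is convex, $2H$-Lipschitz, and at most $x^2$. End a segment as soon as $\sum_i\psi(X_i)\ge kH^2/2$. At that moment, $\|X\|^2\ge kH^2/2$ and $\sum_i\psi(X_i)\le kH^2/2+2H\le3kH^2$. Before that moment, at least half of the coordinates have $|X_i|<H$.

When index $i$ is drawn, $X_i$ moves by $\pm1$ with mean $f'(\langle a_i,\theta_t\rangle)$. So $\psi(X_i)$ grows in expectation by at least $1\{|X_i|<H\}-2H|f'(\langle a_i,\theta_t\rangle)|$. Averaging over $i$, the sum $\sum_i\psi(X_i)$ grows by at least $1/2-2H\nu_t$ in conditional expectation.

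Let $T'$ be the smaller of $T$ and the time at which segment $S$ ends. Summing over the rounds up to $T'$ and using (13),

$$\tfrac12\mathbb ET'\le3SkH^2+2H\eta T\le T/4 .$$

Thus $T'<T$ with probability at least $1/2$, and in that case $\Phi_G([T'])^2\ge SkH^2/2$. Since $H$ is at least half the minimum in its definition, this proves (b). □

### 2.6 GEQ is easier than RM for i.i.d. convex losses

On i.i.d. losses from $\mathcal L$, the minimax GEQ error is polylogarithmic in $T$ by Theorem 7, while the minimax regret is $\Omega(\sqrt T)$ by Proposition 1.

This is consistent with the equivalence of Lee et al. (2026), which builds on Abernethy et al. (2011) and allows arbitrary restorative vector fields. Their reduction from RM turns each loss into a field that depends only on that loss, and it bounds regret by a constant times the GEQ error. It therefore maps i.i.d. losses to i.i.d. fields. It follows that no reduction of this form can use only subgradient fields of losses in $\mathcal L$, in any fixed dimension.

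Three examples show what the fast rate depends on. In the first two, the $\sigma_t$ are independent uniform signs.

- *Restorativity cannot replace convexity.* In the plane, let $g_t(\theta)$ be $\sigma_t$ times a fixed unit vector field orthogonal to $\theta$. These fields are i.i.d. and restorative, and every algorithm has $\mathbb E\,\Phi_G([T])^2=T$.
- *Each loss must be bounded below.* For $\ell_t(\theta)=\sigma_t\theta$ on the line, the expected loss is zero, and again $\mathbb E\,\Phi_G([T])^2=T$ for every algorithm.
- *OGD does not attain the rate, even on a constant sequence.* Let $\ell_t(a,b)=(2|a|+b/\sqrt T)_+/3$ in every round, with the subgradient $(1,1/\sqrt T)/3$ at the origin. Start OGD at the origin with any constant step size $\eta>0$. After the first round, $a$ alternates between $-\eta/3$ and $\eta/3$, and the loss stays positive through round $T$. Every gradient has second coordinate $1/(3\sqrt T)$, so $\Phi_G([T])\ge\sqrt T/3$.

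Theorems 7 and 8 leave a gap in the dimension. For constant $\varepsilon$ and $dS\le T$, the minimax error lies between $\sqrt{dS}$ and $d^{3/2}\sqrt S$, up to logarithmic factors.
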